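\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}

\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bom}{\bm{\omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
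\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Hardest Trend to Detect Is a Single Step:\\ Least Favorable Alternatives for Order-Restricted Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study the likelihood ratio test of the equality of several normal means against an ordered alternative, and ask which alternatives of a given size are the hardest and the easiest to detect. The question goes back to two conjectures made by Bartholomew in 1961. I prove that, for the test against any closed convex cone, with known or unknown variance, the power is log-concave along every great-circle arc in the cone. If the cone contains no line, every least favorable alternative therefore lies on an extreme ray. For ordered means it is a \textit{single step}, whatever the number of groups and the sample sizes. The proof uses a reflection argument, similar to the swapping argument behind Su's Isotonic Mechanism, and combines it with Pr\'ekopa's theorem. The same method determines the least favorable alternatives completely for comparisons with a control, and it disproves Bartholomew's conjecture on the maximum power for every number of groups beyond three. His conjecture on the minimum power also places the step at an end of the ordering. I prove this for up to seven groups, and for any number of groups when the variance is known and the signal is strong. In the other cases, the position of the step remains open.
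\end{abstract}

\section{Introduction}
\label{sec:intro}

Many experiments compare groups whose ordering is known in advance \cite{bbbb,rwd}. In a dose--response study, for example, the mean response is expected to be monotone in the dose, although the shape of the curve is unknown. The standard test for such a trend is Bartholomew's likelihood ratio test \cite{bart59,bart61}, which fits an isotonic regression to the group averages and rejects when the fit is far from constant.

To plan such an experiment, one needs the power that the test guarantees at a given effect size. For the unrestricted $\chi^2$ and $F$ tests this is routine, because their power depends on the means only through the noncentrality $\Delta$. The power of the order-restricted test also depends on the shape of the trend. With $n$ groups, the guarantee is the minimum of a Gaussian integral over an $(n-2)$-dimensional family of shapes, and power and sample size calculations have relied on conjectured locations of this minimum \cite{rwd,sw89,shs08}.

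On the basis of calculations for three and four groups of equal size, Bartholomew \cite{bart61} proposed two answers; see also \cite{bbbb,rwd}. His \textit{minimum conjecture} is that, for fixed $\Delta$, the power is smallest when the means take only two values and the step between them separates the first or the last group from the rest. His \textit{maximum conjecture} is that the power is largest when the means are equally spaced. Both are true for $n=3$, where the problem is planar. Singh and Wright \cite{sw89} investigated the conjectures numerically. To my knowledge, it has not been proved for any $n\ge4$ that the worst trend is always a step at all.

In this paper, I prove this for every $n$, all sample sizes, and known or unknown variance. It follows from a property of the likelihood ratio test against an \textit{arbitrary} closed convex cone: as the mean moves along a great circle inside the cone, the logarithm of the power is concave. For a cone containing no line, the least favorable alternatives consequently lie on extreme rays, and the most favorable alternative is unique. In particular, the guaranteed power of the trend test is exactly the smallest of $n-1$ numbers.

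Part of the proof has a parallel in mechanism design. Su \cite{su21} showed that an author whose review scores are adjusted by isotonic regression does best by ranking her papers truthfully. His proof couples two arrangements of the true scores through a symmetry of the noise, and then compares the two isotonic projections deterministically through partial sums. Swapping two scores is a reflection, and Gaussian noise is invariant under all reflections. I use this invariance in two ways. Reflecting along the mean itself reduces the log-concavity to an inequality on one half of the rejection region, and this half becomes convex after a change of variables. Reflecting along a vector with exactly one negative partial sum compares two alternatives that are both correctly ordered.

The second kind of comparison gives sharper conclusions. The maximum conjecture is false for every $n\ge4$ and every $\Delta>0$. The minimum conjecture is true for $n\le7$ and, with known variance, for every $n$ once $\Delta$ is large. I do not prove it in the remaining cases, where it is reduced to comparing $\lfloor n/2\rfloor-3$ steps with the end step. For several treatments and a control, the solution is complete: the worst case is that only the treatment with the largest sample is effective.

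Most rigorous results on the power of these tests concern other questions. Robertson and Wright \cite{rw82} proved, before \cite{su21}, that isotonic regression preserves the partial-sum order, and deduced that the power is monotone in that order. Two distinct ordered alternatives with the same $\Delta$ are never comparable in it. Monotonicity along lines and unbiasedness are established in \cite{mrw86,hw94}, testing radii up to constants in \cite{wwg19}, and high-dimensional approximations to the power in \cite{hss22}. The closest result in spirit is that of Pinelis \cite{pinelis}, who compares shifts of equal norm for sets whose indicators are Schur-concave or Schur-convex in the squared coordinates. No symmetry is assumed here. Among the tools, the comparison of a set with its mirror image is classical \cite{bt76,ep77}, and folding a convex set into itself is used in \cite{bms11} to locate hot spots of the heat equation. Deriving a variance bound by differentiating a Pr\'ekopa-type inequality is in the tradition of \cite{bl76,bobkov}.

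\section{Methodology}
\label{sec:method}

This section describes the tests, states the main results, and proves them.

Consider $n\ge3$ groups with sample sizes $w_1,\ldots,w_n>0$ and independent averages
\[
y_i\sim\N(m_i,\sigma^2/w_i),\qquad i=1,\ldots,n.
\]
The null hypothesis is $m_1=\cdots=m_n$, and the alternative is the \textit{simple order} $m_1\ge\cdots\ge m_n$. Equip $V=\{\bx\in\R^n:\sum_i w_ix_i=0\}$ with the inner product $\langle\bx,\bx'\rangle=\sum_i w_ix_ix_i'$. Subtracting the weighted mean from $\by$ and dividing by $\sigma$ gives a vector $\bX\sim\N(\bmu,\bm I)$ in $V$. Under the alternative, $\bmu$ lies in the isotonic cone
\begin{equation}\label{eq:iso}
C=\{\bx\in V:x_1\ge\cdots\ge x_n\}.
\end{equation}
The noncentrality is $\Delta=\|\bmu\|$, so $\Delta^2=\sum_i w_i(m_i-\bar m)^2/\sigma^2$, where $\bar m$ is the weighted mean of the $m_i$.

More generally, let $V$ be any finite-dimensional Euclidean space, $C\ne\{\bm0\}$ any closed convex cone in $V$, and $\Proj_C$ the projection onto $C$.

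\begin{tcolorbox}[boxrule=0.5pt]
Given $\bX\sim\N(\bmu,\bm I)$, the test of $\bmu=\bm0$ against $\bmu\in C$ rejects when $\bX$ falls in
\begin{equation}\label{eq:rej}
\Rej=\bigl\{\bx\in V:\|\Proj_C(\bx)\|^2>c_0+c_1\|\bx\|^2\bigr\}.
\end{equation}
Its power is $\beta(\bmu)=\P(\bX\in\Rej)$.
\end{tcolorbox}

Fix $\Delta>0$. An alternative is \textit{least favorable} if it minimizes $\beta$ over the compact set $C_\Delta=\{\bmu\in C:\|\bmu\|=\Delta\}$, and \textit{most favorable} if it maximizes $\beta$ there.

\subsection{Extremality}
\label{sec:results}

The first assumption below is in force throughout the paper.

\begin{assumption}\label{ass:test}
One of the following holds.
\begin{itemize}
\item Known variance: $c_0>0$ and $c_1=0$.
\item Unknown variance: $c_0=0$, $0<c_1<1$, and $C$ does not span $V$.
\end{itemize}
\end{assumption}

\begin{remark}
These are the two likelihood ratio tests, usually called the $\bar\chi^2$ test and the $\bar E^2$ test \cite{rwd}. For the second, append to $\bX$ the $\nu\ge1$ orthonormal within-group contrasts, divided by $\sigma$, and replace $C$ by $C\times\{\bm0\}$. The unknown $\sigma$ then cancels from \eqref{eq:rej}. Every level in $(0,1/2)$ is covered in both cases.
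\end{remark}

\begin{assumption}\label{ass:pointed}
The cone contains no line, that is, $C\cap(-C)=\{\bm0\}$.
\end{assumption}

This holds for \eqref{eq:iso} because the constant vectors have been removed. The main theorem describes the power along a great circle.

\begin{theorem}\label{thm:concave}
Let $\bmu(\theta)=\Delta(\bm f_1\cos\theta+\bm f_2\sin\theta)$, where $\bm f_1,\bm f_2$ are orthonormal, and let $I$ be an interval such that $\bmu(\theta)\in C$ for all $\theta\in I$. Under Assumption~\ref{ass:test}, the function $\theta\mapsto\log\beta(\bmu(\theta))$ is concave on $I$. If Assumption~\ref{ass:pointed} also holds, it is strictly concave.
\end{theorem}

\begin{remark}
With known variance, the acceptance region is convex, so $1-\beta$ is log-concave along straight lines. This familiar fact points the other way: it says that the power on a chord is \textit{largest} at an endpoint. Theorem~\ref{thm:concave} shows that the power gained by moving from the chord out to the arc always reverses the comparison.
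\end{remark}

A nonzero $\bmu\in C$ lies on an \textit{extreme ray} if, whenever $\bmu=\bmu'+\bmu''$ with $\bmu',\bmu''\in C$, both summands are nonnegative multiples of $\bmu$.

\begin{theorem}\label{thm:corner}
Under Assumptions~\ref{ass:test} and \ref{ass:pointed}, every least favorable alternative lies on an extreme ray of $C$. The most favorable alternative is unique, and it is fixed by every orthogonal map that carries $C$ onto itself.
\end{theorem}

To apply this to the simple order, write $W_j=w_1+\cdots+w_j$ and $W=W_n$. Let $\bm1_j$ have ones in its first $j$ coordinates and zeros elsewhere, and set
\[
\bom_j=\bm1_j-\frac{W_j}{W}\bm1_n,\qquad \bu_j=\frac{\bom_j}{\|\bom_j\|},\qquad j=1,\ldots,n-1.
\]
Every centered vector $\bx\in\R^n$ has the unique expansion $\bx=\sum_j(x_j-x_{j+1})\bom_j$. Hence the cone \eqref{eq:iso} consists of the nonnegative combinations of the linearly independent vectors $\bu_j$, which generate its extreme rays. I call $\Delta\bu_j$ a \textit{step}, and $\Delta\bu_1$ and $\Delta\bu_{n-1}$ the \textit{end steps}.

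\begin{theorem}\label{thm:simple}
For the simple order, under Assumption~\ref{ass:test} and for every $\Delta>0$, the following hold.
\begin{enumerate}
\item[(a)] For any $n$ and any sample sizes, every least favorable alternative is a step. Thus
\[
\min_{\bmu\in C_\Delta}\beta(\bmu)=\min_{1\le j\le n-1}\beta(\Delta\bu_j).
\]
If $n\le5$, every least favorable alternative is an end step.
\item[(b)] For equal sample sizes, $\beta(\Delta\bu_j)>\beta(\Delta\bu_1)=\beta(\Delta\bu_{n-1})$ whenever $\min\{j,n-j\}\in\{2,3\}$. Hence, for $n\le7$, the least favorable alternatives are exactly the two end steps.
\item[(c)] For equal sample sizes and $n\ge4$, the equally spaced alternative is not a maximizer of $\beta$ over $C_\Delta$, even locally.
\end{enumerate}
\end{theorem}

\begin{remark}
The restriction $n\le5$ in part (a) cannot be relaxed. Section~\ref{sec:ext} gives a design with six groups for which the middle step is least favorable.
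\end{remark}

\subsection{Proofs}
\label{sec:proofs}

Let $\phi$ be the standard normal density on $V$, and let $D(\bx)$ be the distance from $\bx$ to $C$. Because $\|\bx\|^2=\|\Proj_C(\bx)\|^2+D(\bx)^2$, the rejection region is
\begin{equation}\label{eq:rej2}
\Rej=\bigl\{\bx:(1-c_1)\|\bx\|^2-D(\bx)^2>c_0\bigr\}.
\end{equation}
It is open and nonempty, so $\beta$ is positive. Being a Gaussian convolution of a bounded function, $\beta$ is real analytic.

The proofs use four lemmas, of which the first is classical.

\begin{lemma}[Pr\'ekopa \cite{prekopa}]\label{lm:prekopa}
If $F:\R\times\R^d\to[0,\infty)$ is log-concave and integrable in its second argument, then $\epsilon\mapsto\int F(\epsilon,\bx)\dd\bx$ is log-concave.
\end{lemma}

For $\ba\ne\bm0$, write $\rho_{\ba}\bx=\bx-2\langle\ba,\bx\rangle\ba/\|\ba\|^2$ for the reflection along $\ba$.

\begin{definition}\label{def:up}
A nonzero vector $\ba$ in the span of $C$ is \textit{upward} if $\rho_{\ba}\by\in C$ for every $\by\in C$ with $\langle\ba,\by\rangle\le0$.
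\end{definition}

Every nonzero $\ba\in C$ is upward, since $\rho_{\ba}$ adds a nonnegative multiple of $\ba$ to such a $\by$. For the isotonic cone with equal weights, the vector with entry $1$ in position $i$, entry $-1$ in position $j>i$, and zeros elsewhere is also upward. Its reflection swaps two coordinates, as in the upward shuffles of \cite{su21}. The next lemma gives a similar comparison for all upward reflections.

\begin{lemma}\label{lm:reflect}
Let $\ba$ be upward and write $\rho=\rho_{\ba}$.
\begin{enumerate}
\item[(i)] If $\langle\ba,\bx\rangle\ge0$ and $\rho\bx\in\Rej$, then $\bx\in\Rej$.
\item[(ii)] Suppose that $\rho\bu\notin C$ for some $\bu\in C$. Then $\beta(\bmu)>\beta(\rho\bmu)$ whenever $\langle\ba,\bmu\rangle>0$, and $\langle\ba,\nabla\beta(\bmu)\rangle>0$ whenever $\langle\ba,\bmu\rangle=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
I use the identity
\begin{equation}\label{eq:twopoint}
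\|\rho\bx-\by\|^2-\|\bx-\by\|^2=4\langle\ba,\bx\rangle\langle\ba,\by\rangle/\|\ba\|^2.
\end{equation}
For (i), let $\by=\Proj_C(\rho\bx)$. If $\langle\ba,\by\rangle\ge0$, then $D(\bx)\le\|\bx-\by\|\le D(\rho\bx)$ by \eqref{eq:twopoint}. Otherwise $\rho\by\in C$, and $D(\bx)\le\|\bx-\rho\by\|=D(\rho\bx)$. As $\|\bx\|=\|\rho\bx\|$, the claim follows from \eqref{eq:rej2}.

For (ii), let $B=\Rej\setminus\rho\Rej$. Applying (i) to $\rho\bx$ shows that $\langle\ba,\bx\rangle>0$ for all $\bx\in B$. I claim that $B$ has an interior point. Scale $\bu$ to unit length, so that $\kappa:=\|\Proj_C(\rho\bu)\|^2<1$. With known variance, take $\bx=t\bu$, where $t>0$ and $\kappa t^2<c_0<t^2$. With unknown variance, take $\bx=\bu+\bz$, where $\bz$ is orthogonal to $C$ and $\kappa<c_1(1+\|\bz\|^2)<1$. Here $\rho\bz=\bz$, and adding $\bz$ does not change a projection onto $C$. In both cases $\bx$ satisfies the inequality in \eqref{eq:rej} and $\rho\bx$ satisfies the strict reverse inequality. The claim follows by continuity.

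The set $\Rej\cap\rho\Rej$ is invariant under $\rho$, so it has the same probability under $\bmu$ and $\rho\bmu$. Therefore
\[
\beta(\bmu)-\beta(\rho\bmu)=\int_B\bigl[\phi(\bx-\bmu)-\phi(\rho\bx-\bmu)\bigr]\dd\bx .
\]
By \eqref{eq:twopoint}, the integrand is positive if $\langle\ba,\bmu\rangle>0$. If $\langle\ba,\bmu\rangle=0$, the function $\langle\ba,\bx\rangle\phi(\bx-\bmu)$ changes sign under $\rho$, and so
\[
\langle\ba,\nabla\beta(\bmu)\rangle=\int_{\Rej}\langle\ba,\bx\rangle\phi(\bx-\bmu)\dd\bx=\int_B\langle\ba,\bx\rangle\phi(\bx-\bmu)\dd\bx>0.\qedhere
\]
\end{proof}

For the isotonic cone, $\langle\ba,\bom_k\rangle=\sum_{i\le k}w_ia_i$ is a partial sum. The majorization order of \cite{su21} requires all these sums to be nonnegative. The following criterion allows one exception.

\begin{lemma}\label{lm:one}
Let $C$ be generated by $\bu_1,\ldots,\bu_N$, and let $\ba$ be in its span. Suppose that, for some $i$, we have $\langle\ba,\bu_i\rangle<0$, $\rho_{\ba}\bu_i\in C$, and $\langle\ba,\bu_k\rangle\ge0$ for all $k\ne i$. Then $\ba$ is upward.
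\end{lemma}

\begin{proof}
Let $\by=\sum_k\lambda_k\bu_k$ with all $\lambda_k\ge0$, and suppose $\langle\ba,\by\rangle\le0$. Since $\langle\ba,\by\rangle\ge\lambda_i\langle\ba,\bu_i\rangle$, the number $\lambda=\langle\ba,\by\rangle/\langle\ba,\bu_i\rangle$ lies in $[0,\lambda_i]$. Thus $\by-\lambda\bu_i$ belongs to $C$ and is orthogonal to $\ba$. It follows that $\rho_{\ba}\by=(\by-\lambda\bu_i)+\lambda\rho_{\ba}\bu_i\in C$.
\end{proof}

The last lemma carries most of the weight.

\begin{lemma}\label{lm:var}
Let $\bv\in C$ and $\bm h\perp\bv$ be unit vectors, and let $\bX\sim\N(\Delta\bv,\bm I)$ with $\Delta>0$. Then
\[
\Delta\Var\bigl(\langle\bm h,\bX\rangle\mid\bX\in\Rej\bigr)\le\E\bigl[\langle\bv,\bX\rangle\mid\bX\in\Rej\bigr].
\]
\end{lemma}

\begin{proof}
Write $\bx=r\bv+\bz$ with $\bz\perp\bv$, and put $\zeta=\langle\bm h,\bz\rangle$. A variance is at most the second moment about any point. It is therefore enough to find $b\in\R$ for which
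\[
J(b):=\int_{\Rej}\bigl[\Delta(\zeta-b)^2-r\bigr]\e^{\Delta r-\|\bx\|^2/2}\dd\bx\le0 .
\]

\smallskip\noindent\textit{Step 1: reflection.} Let $\Rej_+=\Rej\cap\{r>0\}$. Because $\bv$ is upward, Lemma~\ref{lm:reflect}(i) gives $\Rej\cap\{r<0\}\subseteq\rho_{\bv}\Rej_+$. The integrand of $J$ is positive where $r<0$, so enlarging this part of the domain to $\rho_{\bv}\Rej_+$ can only increase the integral. Hence
\[
J(b)\le\bar J(b):=2\int_{\Rej_+}\bigl[\Delta(\zeta-b)^2\cosh(\Delta r)-r\sinh(\Delta r)\bigr]\e^{-\|\bx\|^2/2}\dd\bx .
\]

\smallskip\noindent\textit{Step 2: a convex domain.} On $\{r>0\}$, replace the coordinate $r$ by $s=\|\bx\|^2$, and write $q=s-\|\bz\|^2=r^2$. By \eqref{eq:rej2}, the image of $\Rej_+$ is the open set
\[
\Omega=\bigl\{(\bz,s):q>0,\ (1-c_1)s-D(\sqrt q\,\bv+\bz)^2>c_0\bigr\}.
\]
It is nonempty because $t\bv\in\Rej$ for large $t$. The set $\{q>0\}$ is convex, and $\sqrt q$ is a concave function of $(\bz,s)$ on it. The function $(r,\bz)\mapsto D(r\bv+\bz)^2$ is convex. It is also nonincreasing in $r$, because $C+t\bv\subseteq C$ for $t\ge0$. Consequently, $D(\sqrt q\,\bv+\bz)^2$ is convex in $(\bz,s)$, and $\Omega$ is convex.

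Define $H(q)=\int_0^q\sinh(\Delta\sqrt t)\dd t$ for $q>0$, and $H(q)=0$ for $q\le0$. For $q>0$,
\[
H'(q)=\sinh(\Delta\sqrt q),\qquad H''(q)=\frac{\Delta\cosh(\Delta\sqrt q)}{2\sqrt q}.
\]
Since $\mathrm{d}\bx=\mathrm{d}\bz\dd s/(2\sqrt q)$, the change of variables gives
\begin{equation}\label{eq:Jbar}
\bar J(b)=\int_\Omega\bigl[2(\zeta-b)^2H''(q)-H'(q)\bigr]\e^{-s/2}\dd\bz\dd s .
\end{equation}
The ratio $\ell(q)=H''(q)/H'(q)=\Delta\coth(\Delta\sqrt q)/(2\sqrt q)$ is decreasing. Thus
\[
H'(q)=\int_0^q\ell(t)H'(t)\dd t\ge\ell(q)H(q),
\]
which says that $HH''\le(H')^2$ on $(0,\infty)$. So $H$ is nondecreasing and log-concave on $\R$.

\smallskip\noindent\textit{Step 3: Pr\'ekopa's theorem.} Let $K\subset\Omega$ be compact and convex with nonempty interior. Set
\[
b_K=\frac{\int_K\zeta H'(q)\e^{-s/2}\dd\bz\dd s}{\int_KH'(q)\e^{-s/2}\dd\bz\dd s},
\qquad
G(\epsilon)=\int_KH\bigl(s-\|\bz-\epsilon\bm h\|^2-2\epsilon b_K\bigr)\e^{-s/2}\dd\bz\dd s .
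\]
The argument of $H$ is jointly concave in $(\epsilon,\bz,s)$. The integrand of $G$, multiplied by the indicator of $K$, is therefore jointly log-concave, and $G$ is log-concave by Lemma~\ref{lm:prekopa}.

The argument of $H$ also equals $q+2\epsilon(\zeta-b_K)-\epsilon^2$, and $q$ is bounded away from zero on $K$. Hence $G$ is positive and smooth near $0$, and it can be differentiated under the integral sign. The choice of $b_K$ makes $G'(0)=0$. Log-concavity then forces
\begin{equation}\label{eq:G2}
0\ge\tfrac12G''(0)=\int_K\bigl[2(\zeta-b_K)^2H''(q)-H'(q)\bigr]\e^{-s/2}\dd\bz\dd s .
\end{equation}

Finally, let $K$ increase to $\Omega$ along a sequence. The functions $(1+\zeta^2)H''(q)\e^{-s/2}$ and $(1+|\zeta|)H'(q)\e^{-s/2}$ are integrable over $\Omega$: in the original coordinates, their integrals are Gaussian integrals of functions of at most exponential growth. By dominated convergence, $b_K$ has a finite limit $b$, and the right side of \eqref{eq:G2} converges to \eqref{eq:Jbar}. Thus $J(b)\le\bar J(b)\le0$.
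\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Let $L(\theta)=\log\beta(\bmu(\theta))$. Since $\|\bmu(\theta)\|=\Delta$,
\[
L(\theta)=-\frac{\Delta^2}2+\log\int_{\Rej}\e^{\langle\bmu(\theta),\bx\rangle}\phi(\bx)\dd\bx .
\]
Fix $\theta\in I$, and put $\bv=\bmu(\theta)/\Delta\in C$ and $\bm h=\bmu'(\theta)/\Delta$. These vectors are orthonormal, and $\bmu''(\theta)=-\Delta\bv$. Differentiating twice gives
\[
L''(\theta)=\Delta^2\Var\bigl(\langle\bm h,\bX\rangle\mid\bX\in\Rej\bigr)-\Delta\E\bigl[\langle\bv,\bX\rangle\mid\bX\in\Rej\bigr],
\]
where $\bX\sim\N(\Delta\bv,\bm I)$. This is nonpositive by Lemma~\ref{lm:var}.

Now let Assumption~\ref{ass:pointed} hold. If $L$ were not strictly concave on $I$, it would be affine on a nondegenerate subinterval. As $L$ is real analytic and periodic on $\R$, it would then be constant, and $\beta(\Delta\bv)=\beta(-\Delta\bv)$. However, $\bv$ is upward and $\rho_{\bv}\bv=-\bv\notin C$, so Lemma~\ref{lm:reflect}(ii) gives $\beta(\Delta\bv)>\beta(-\Delta\bv)$. This is a contradiction.
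\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Suppose that $\bmu\in C_\Delta$ is not on an extreme ray. Then $\bmu=\bmu'+\bmu''$, where $\bmu',\bmu''\in C$ are not both nonnegative multiples of $\bmu$. They are linearly independent, for otherwise both would be multiples of $\bmu$, and Assumption~\ref{ass:pointed} excludes negative multiples. So $\bmu$ is an interior point of the arc in $C_\Delta$ joining the directions of $\bmu'$ and $\bmu''$. By strict concavity, one endpoint of this arc has smaller power than $\bmu$.

Two distinct maximizers cannot be antipodal, so they would be joined by an arc in $C_\Delta$. The midpoint of this arc would have larger power, which proves uniqueness. An orthogonal map that preserves $C$ preserves $\Rej$ and $\beta$, and hence fixes the unique maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
The first assertion of (a) is Theorem~\ref{thm:corner}. To compare the steps, put $t_j=W_j/(W-W_j)$, which is strictly increasing in $j$. For $i\le j$ we have $\langle\bom_i,\bom_j\rangle=W_i(W-W_j)/W$, and therefore
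\begin{equation}\label{eq:gram}
\langle\bu_i,\bu_j\rangle=\sqrt{t_i/t_j}.
\end{equation}
I claim that
\begin{equation}\label{eq:claim}
\beta(\Delta\bu_j)>\beta(\Delta\bu_1)\quad\text{whenever } 2\le j\le n-2\text{ and }t_1t_j\le t_2^2 .
\end{equation}
Take $\ba=\bu_j-\bu_1$. Its reflection exchanges $\bu_1$ and $\bu_j$, and $\langle\ba,\bu_1\rangle<0$. By \eqref{eq:gram},
\[
\langle\ba,\bu_k\rangle=
\begin{cases}
\sqrt{t_k/t_j}-\sqrt{t_1/t_k}\ge0, & 2\le k<j,\\[2pt]
\sqrt{t_j/t_k}-\sqrt{t_1/t_k}>0, & k\ge j,
\end{cases}
\]
where the first line uses $t_k^2\ge t_2^2\ge t_1t_j$. So $\ba$ is upward by Lemma~\ref{lm:one}. Moreover, $\rho_{\ba}\bu_{n-1}=\bu_{n-1}-\lambda(\bu_j-\bu_1)$ with $\lambda>0$. This vector has a negative coefficient on $\bu_j$, so it is not in $C$. Lemma~\ref{lm:reflect}(ii) with $\bmu=\Delta\bu_j$ now proves \eqref{eq:claim}.

The map $\bx\mapsto(-x_n,\ldots,-x_1)$ is an isometry onto the problem with the sample sizes reversed, and it sends the $j$th step to the $(n-j)$th. The condition $t_1t_j\le t_2^2$ always holds for $j=2$. For $n\ge4$, it follows that neither $\Delta\bu_2$ nor, by reversal, $\Delta\bu_{n-2}$ is least favorable. This completes (a).

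For equal sample sizes, reversal gives $\beta(\Delta\bu_j)=\beta(\Delta\bu_{n-j})$, and $t_j=j/(n-j)$. The condition $t_1t_3\le t_2^2$ becomes $3(n-2)^2\le4(n-1)(n-3)$, which holds for $n\ge4$. This proves the inequality in (b). When $n\le7$, every step other than the end steps has $\min\{j,n-j\}\in\{2,3\}$, and the rest of (b) follows from (a).

For (c), take $\ba=(1,-2,1,0,\ldots,0)$, whose partial sums are $1,-1,0,\ldots,0$. Thus $\langle\ba,\bom_k\rangle$ is negative only for $k=2$. A direct calculation gives
\[
\rho_{\ba}\bom_2=\bom_2+\tfrac13\ba=\bom_1+\tfrac13\bom_3\in C,\qquad
\rho_{\ba}\bom_1=\bom_1-\tfrac13\ba=\bom_2-\tfrac13\bom_3\notin C,
\]
where the last assertion uses $n\ge4$. By Lemma~\ref{lm:one}, $\ba$ is upward. The equally spaced vector $\bmu$ satisfies $\langle\ba,\bmu\rangle=0$, so $\langle\ba,\nabla\beta(\bmu)\rangle>0$ by Lemma~\ref{lm:reflect}(ii). All gaps $\mu_i-\mu_{i+1}$ are positive, so the great circle leaving $\bmu$ in the direction $\ba$ initially stays in $C_\Delta$. The power has a positive derivative along it at $\bmu$, which proves (c).
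\end{proof}

\section{Extensions}
\label{sec:ext}

I now apply these results to other cones, and then return to the position of the least favorable step.

\smallskip
\noindent{\bf Comparisons with a control.}
Let group $n$ be a control, and consider the \textit{tree order} $m_i\ge m_n$ for $i=1,\ldots,n-1$, whose power function is studied in \cite{rwd,ssw93}. Here the least favorable alternatives can be found for every design. The case $n=3$ is planar, and its two extreme rays have equal power by symmetry.

\begin{theorem}\label{thm:tree}
Consider the tree order with $n\ge4$ and arbitrary sample sizes, under Assumption~\ref{ass:test}. An alternative in $C_\Delta$ is least favorable if and only if exactly one treatment differs from the control and no other treatment has a larger sample size. If $w_1=\cdots=w_{n-1}$, the unique most favorable alternative has $m_1=\cdots=m_{n-1}>m_n$.
\end{theorem}

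\begin{proof}
Let $\bv_i$ be the indicator of treatment $i$, centered and scaled to unit length. The vectors $\bv_1,\ldots,\bv_{n-1}$ are linearly independent and generate $C$. By Theorem~\ref{thm:corner}, only the points $\Delta\bv_i$ can be least favorable. With $\tau_i=\sqrt{w_i/(W-w_i)}$, we have $\langle\bv_i,\bv_k\rangle=-\tau_i\tau_k$ for $i\ne k$.

Suppose that $w_i>w_j$, and take $\ba=\bv_j-\bv_i$. Then $\rho_{\ba}\bv_i=\bv_j$ and $\langle\ba,\bv_i\rangle<0<\langle\ba,\bv_j\rangle$, while
\[
\langle\ba,\bv_k\rangle=\tau_k(\tau_i-\tau_j)>0\qquad\text{for }k\ne i,j.
\]
So $\ba$ is upward by Lemma~\ref{lm:one}. Such an index $k$ exists because $n\ge4$, and $\rho_{\ba}\bv_k\notin C$ because its coefficient on $\bv_j$ is negative. Lemma~\ref{lm:reflect}(ii) gives $\beta(\Delta\bv_j)>\beta(\Delta\bv_i)$.

If $w_i=w_j$, exchanging the two treatments is an orthogonal map preserving $C$, so the two powers are equal. This proves the first claim. The second follows from the invariance statement in Theorem~\ref{thm:corner}.
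\end{proof}

\smallskip
\noindent{\bf Other cones.}
Theorem~\ref{thm:corner} requires neither a total order nor a polyhedral cone.

\begin{proposition}\label{prop:other}
Under Assumption~\ref{ass:test}, the following hold.
\begin{enumerate}
\item[(a)] For any partial order on the means whose comparability graph is connected, and any sample sizes, the means take exactly two values under every least favorable alternative.
\item[(b)] For the cone of positive semidefinite matrices, in the space of symmetric matrices with the trace inner product, the least favorable alternatives are exactly the matrices of rank one in $C_\Delta$. The most favorable alternative is a multiple of the identity.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), connectedness gives Assumption~\ref{ass:pointed}. Every $\bx\in C$ is a nonnegative combination of the centered indicators of its level sets $\{i:x_i\ge t\}$, and these vectors lie in $C$. So every extreme ray is generated by a centered indicator. In (b), the extreme rays consist of the matrices of rank one. Conjugation by orthogonal matrices preserves $C$, acts transitively on these rays, and fixes only the multiples of the identity. In both cases Theorem~\ref{thm:corner} applies.
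\end{proof}

\smallskip
\noindent{\bf Strong signals.}
For the simple order, the steps can be ranked for every $n$ when $\Delta$ is large. Let $\bZ_j$ be a standard normal vector in the orthogonal complement of $\bu_j$, and set
\[
\gamma_j=\P\bigl(\langle\bu_i,\bZ_j\rangle\le0\text{ for all }i\bigr).
\]
Write $\Phi$ for the standard normal distribution function.

\begin{proposition}\label{prop:large}
For the simple order with known variance and $c=\sqrt{c_0}$,
\[
\lim_{\Delta\to\infty}\frac{1-\beta(\Delta\bu_j)}{\Phi(c-\Delta)}=\gamma_j .
\]
For equal sample sizes, $\gamma_j=1/(j(n-j))$. In that case, for every $n$ and $c_0$, the least favorable alternatives are exactly the two end steps for all sufficiently large $\Delta$.
\end{proposition}

\begin{proof}
Put $T(\bx)=\|\Proj_C(\bx)\|=\max\{\langle\bu,\bx\rangle:\bu\in C,\|\bu\|\le1\}$ and $g(r)=\P(T(r\bu_j+\bZ_j)\le c)$. Since $T(r\bu_j+\bZ_j)\ge r$, we have $g(r)=0$ for $r>c$. With $\xi\sim\N(\Delta,1)$, it follows that
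\[
\frac{1-\beta(\Delta\bu_j)}{\Phi(c-\Delta)}=\E[g(\xi)\mid\xi\le c].
\]
The conditional law of $\xi$ concentrates at $c$ as $\Delta\to\infty$. By \eqref{eq:gram}, $\langle\bu,\bu_j\rangle\ge0$ for all $\bu\in C$, so $T(r\bu_j+\bZ_j)$ is nondecreasing as well as continuous in $r$. Hence $g$ is left-continuous, and the limit is $g(c)$.

Let $\bz\perp\bu_j$. If $\langle\bu_i,\bz\rangle\le0$ for all $i$, the formula for $T$ gives $T(c\bu_j+\bz)\le c$. If $\langle\bu_i,\bz\rangle>0$ for some $i$, then
\[
\langle\bu_j+\epsilon\bu_i,\,c\bu_j+\bz\rangle-c\|\bu_j+\epsilon\bu_i\|=\epsilon\langle\bu_i,\bz\rangle+O(\epsilon^2)
\]
is positive for small $\epsilon>0$, so $T(c\bu_j+\bz)>c$. Thus $g(c)=\gamma_j$.

For equal sample sizes, $\bZ_j$ is obtained by centering i.i.d.\ normal variables separately in the blocks $\{1,\ldots,j\}$ and $\{j+1,\ldots,n\}$. The event defining $\gamma_j$ is that all partial sums in both blocks are nonpositive. By the classical cycle argument \cite{spitzer}, almost surely exactly one cyclic shift of a block has this property, namely the one starting just after the largest partial sum. The blocks are independent and each is exchangeable, so $\gamma_j=1/(j(n-j))$. This is largest exactly at $j=1$ and $j=n-1$, and Theorem~\ref{thm:simple}(a) finishes the proof.
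\end{proof}

\smallskip
\noindent{\bf Unequal sample sizes.}
The worst trend is a step for every design, but the position of the step does depend on the design.

\begin{proposition}\label{prop:six}
Consider the simple order with known variance, $n=6$, and sample sizes $(N,1,N^2,N^2,1,N)$. For every sufficiently large $N$, the middle step $\Delta\bu_3$ is the unique least favorable alternative once $\Delta$ is large enough.
\end{proposition}

\begin{proof}
By \eqref{eq:gram}, the correlation of $\langle\bu_i,\bZ_j\rangle$ and $\langle\bu_k,\bZ_j\rangle$ is $0$ if $i<j<k$, and is $\sqrt{(t_i-t_j)/(t_k-t_j)}$ if $j<i<k$. Here $t_3=1$ and, as $N\to\infty$, we have $t_1\sim t_2\sim1/(2N)$ and $t_4\sim t_5\sim2N$.

For $j=1$ and $j=2$, the correlation of the pair $(4,5)$ tends to $1$ and all the others tend to $0$. So $\gamma_1$ and $\gamma_2$ tend to $1/8$. The design is symmetric, so the same holds for $\gamma_4$ and $\gamma_5$. For $j=3$, the pairs $(1,2)$ and $(4,5)$ are independent, and by symmetry both have correlation tending to $1$. So $\gamma_3\to1/4$. The claim follows from Proposition~\ref{prop:large} and Theorem~\ref{thm:simple}(a).
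\end{proof}

\section{Discussion}
\label{sec:discussion}

This paper has shown that the power of a cone likelihood ratio test is log-concave along great circles in the cone, so that its worst case lies on an extreme ray when the cone contains no line. An experimenter testing for a trend can therefore certify a sample size by evaluating the power at $n-1$ steps. One evaluation is enough for up to seven groups of equal size, and also for any number of treatments compared with a control.

The first open question is the rest of Bartholomew's minimum conjecture. By Theorem~\ref{thm:simple}, the statement that an end step is least favorable for equal sample sizes is now equivalent to
\[
\beta(\Delta\bu_j)\ge\beta(\Delta\bu_1),\qquad 4\le j\le n/2 .
\]
I have proved these inequalities only for known variance and large $\Delta$. The reflection used for $j\le3$ is no longer upward, since for $j\ge4$ the vector $\bu_2$ is closer to $\bu_1$ than to $\bu_j$ and is reflected out of the cone. Proposition~\ref{prop:six} shows that any proof must make real use of the equality of the sample sizes.

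Second, the most favorable trend is not identified here. For equal sample sizes, Theorem~\ref{thm:corner} shows that it is unique and satisfies $\mu_i=-\mu_{n+1-i}$. The reflection in the proof of Theorem~\ref{thm:simple}(c) shows that its first gap is at least as large as its second. Theorem~\ref{thm:concave} excludes any other local maximum, which should make it accessible numerically.

Finally, the comparison of rankings in \cite{su21} needs only exchangeable noise, whereas the present results are Gaussian. The reflection argument extends to noise with a spherically symmetric, radially decreasing density, but Lemma~\ref{lm:var} uses the exponential form of the normal likelihood. It would be useful to know whether the worst trend is still a step for this larger class.

{\small
\begin{thebibliography}{99}

\bibitem{bt76} A.~Baernstein II and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \textit{Duke Mathematical Journal}, 43:245--268, 1976.

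\bibitem{bbbb} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk. \textit{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{bart59} D.~J. Bartholomew. A test of homogeneity for ordered alternatives. \textit{Biometrika}, 46:36--48, 1959.

\bibitem{bart61} D.~J. Bartholomew. A test of homogeneity of means under restricted alternatives. \textit{Journal of the Royal Statistical Society, Series B}, 23:239--281, 1961.

\bibitem{bobkov} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \textit{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem{bl76} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \textit{Journal of Functional Analysis}, 22:366--389, 1976.

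\bibitem{bms11} L.~Brasco, R.~Magnanini, and P.~Salani. The location of the hot spot in a grounded convex conductor. \textit{Indiana University Mathematics Journal}, 60:633--659, 2011.

\bibitem{ep77} M.~L. Eaton and M.~D. Perlman. Reflection groups, generalized Schur functions, and the geometry of majorization. \textit{Annals of Probability}, 5:829--860, 1977.

\bibitem{hss22} Q.~Han, B.~Sen, and Y.~Shen. High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \textit{Annals of Statistics}, 50, 2022. arXiv:2010.03145.

\bibitem{hw94} X.~Hu and F.~T. Wright. Monotonicity properties of the power functions of likelihood ratio tests for normal mean hypotheses constrained by a linear space and a cone. \textit{Annals of Statistics}, 22:1547--1554, 1994.

\bibitem{mrw86} H.~Mukerjee, T.~Robertson, and F.~T. Wright. A probability inequality for elliptically contoured densities with applications in order restricted inference. \textit{Annals of Statistics}, 14:1544--1554, 1986.

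\bibitem{pinelis} I.~Pinelis. Schur$^2$-concavity properties of Gaussian measures, with applications to hypotheses testing. \textit{Journal of Multivariate Analysis}, 124, 2014. arXiv:1006.0502.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{rw82} T.~Robertson and F.~T. Wright. On measuring the conformity of a parameter set to a trend, with applications. \textit{Annals of Statistics}, 10:1234--1245, 1982.

\bibitem{rwd} T.~Robertson, F.~T. Wright, and R.~L. Dykstra. \textit{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem{shs08} B.~Singh, S.~Halabi, and M.~J. Schell. Sample size selection in clinical trials when population means are subject to a partial order: one-sided ordered alternatives. \textit{Journal of Applied Statistics}, 35, 2008.

\bibitem{ssw93} B.~Singh, M.~J. Schell, and F.~T. Wright. The power functions of the likelihood ratio tests for a simple tree ordering in normal means: unequal weights. \textit{Communications in Statistics: Theory and Methods}, 22, 1993.

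\bibitem{sw89} B.~Singh and F.~T. Wright. The power functions of the likelihood ratio tests for a simply ordered trend in normal means. \textit{Communications in Statistics: Theory and Methods}, 18:2351--2392, 1989.

\bibitem{spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \textit{Transactions of the American Mathematical Society}, 82:323--339, 1956.

\bibitem{su21} W.~J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. In \textit{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem{wwg19} Y.~Wei, M.~J. Wainwright, and A.~Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. \textit{Annals of Statistics}, 47, 2019. arXiv:1703.06810.

\end{thebibliography}
}

\end{document}
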